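# Global Discrete Maximum Principle for Nonsmooth Problems with Delays under Convexity of the Maximizing Velocities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The superdifferential form of the discrete maximum principle, due to Mordukhovich and Shvartsman, gives a maximum over the whole control set when the velocity set is convex. We require convexity only of the sets of velocities that maximize the Hamiltonian, and only for certain costates. For any stepsize $h$ and any compact control set, the exact global maximum condition holds if these sets are convex for all costates in a ball around the adjoint vector whose radius exceeds a linearization error. This error is $O(h)$ for semiconcave costs and $C^{1,1}$ dynamics. If the control set is connected, the linearized system is uniformly controllable, and the maximizing sets are convex near all approximate multipliers, then for small $h$ the discrete system has an exact hidden convexity property. The threshold for $h$ does not depend on the cost, and both the superdifferential and the subdifferential forms follow, with endpoint constraints allowed. For connected control sets and short delays, this covers velocity sets that contain the boundary of their convex hull and have width bounded below. We show that this boundary condition cannot be weakened.

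**Key words and phrases.** Discrete maximum principle, time delays, nonconvex velocity sets, superdifferentials, hidden convexity, reachable sets.

## 1 Introduction

We deal with the following Mayer problem (P) for a discrete system with a state delay:

$$\text{minimize } J:=\varphi(x(t_1)) \tag{1.1}$$

subject to

$$x(t+h)=x(t)+hf(t,x(t),x(t-\tau),u(t)),\qquad x(t_0)=x_0\in\mathbb R^n, \tag{1.2}$$

$$u(t)\in U,\qquad t\in T:=\{t_0,t_0+h,\dots,t_1-h\}, \tag{1.3}$$

$$x(t)=c(t),\qquad t\in\{t_0-\tau,\dots,t_0-h\}. \tag{1.4}$$

The delay $\tau$ is a positive integer multiple of the stepsize $h$, the set $U$ is a compact metric space, and $\varphi$ is extended-real-valued. Write $\xi(t):=(x(t),x(t-\tau))$ and $H(t,p,\xi,u):=\langle p,f(t,\xi,u)\rangle$. We ask when an optimal process $\{\bar x,\bar u\}$ and an adjoint trajectory $p(\cdot)$ satisfy the exact *global maximum condition*

$$H(t,p(t+h),\bar\xi(t),\bar u(t))=\max_{u\in U}H(t,p(t+h),\bar\xi(t),u). \tag{1.5}$$

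Mordukhovich and Shvartsman [13, Theorem 3.1], extending an argument of Gabasov and Kirillova [6], proved that every Fréchet supergradient of $\varphi$ generates an adjoint trajectory for which $H$ is maximized over a star-neighborhood of the optimal velocity. This gives (1.5) when $f(t,\bar\xi(t),U)$ is convex. Their subdifferential form [13, Theorem 4.1] assumes convexity for nearby states as well.

Work on the convexity assumption has followed three main lines.

- Condition (1.5) has been derived from convexity [7] and from its generalizations [8, 11, 18]. Conditions adapted to individual nonconvex problems appear in [12].
- Without convexity, (1.5) has been replaced by an inequality on a cone of tangent directions [1, 3, 9].
- For $h\downarrow0$, it has been replaced by an approximate maximum condition [5, 14, 15].

We keep (1.5) exact and global, and ask only that certain sets of *maximizing* velocities be convex. For any compact velocity set, the maximizing set is convex for almost every costate.

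Theorem 3.1 contains [13, Theorem 3.1]. It shows that (1.5) can fail only if the adjoint vector lies within an explicit distance of the remaining costates. This distance depends on the cost function.

Our main results, Theorems 4.1 and 5.1, remove the dependence on the cost. They assume that $U$ is connected, that the bounds (A) and the conditions (H1), (H2) below hold, and that $h$ is small. We prove that if the velocity sets are convexified on a small fraction of the steps, then the resulting endpoints are reached *exactly* by the original system. Both forms of the maximum principle then hold with (1.5).

Several ingredients are known. Existence theory has long used the observation that an extremal of a convexified system is an ordinary trajectory when its maximizing sets are convex; cf. [12]. We claim no priority for it, and we have not been able to compare the individual conditions of [12] with ours in detail. Section 4 has prototypes for Minkowski sums: sums of non-flat continua have interior points [2], and a compact set with connected boundary has the same twofold sum as its boundary [4]. Section 5 uses the method of metric approximations [12, 13].

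As in [13], our *standing assumption* is that $f(t,\cdot,\cdot)$ is continuous and that $f(t,\cdot,u)$ is continuously differentiable near $\bar\xi(t)$. Section 2 collects the tools, and Section 3 treats an arbitrary stepsize. Section 4 proves hidden convexity. Section 5 derives the maximum principles and tests the hypotheses on examples.

We write $A^*$ for the transpose, $\operatorname{co}$ for the convex hull, $\operatorname{bd}$ for the boundary in $\mathbb R^n$, $\mathbb B$ for the closed unit ball, and $e_i$ for the standard basis vectors. We put $\operatorname{dist}(p;\emptyset):=\infty$, $\ell:=t_1-t_0$, and $|E|:=h\operatorname{card}E$ for $E\subset T$.

## 2 Tools of Variational Analysis and Convex Geometry

A vector $x^*$ belongs to the *Fréchet superdifferential* $\widehat\partial^+\varphi(z)$ if $\varphi(z)$ is finite and

$$\varphi(x)\le\varphi(z)+\langle x^*,x-z\rangle+o(|x-z|).$$

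In this case there is a $C^1$ function $\psi\ge\varphi$ near $z$ with $\psi(z)=\varphi(z)$ and $\nabla\psi(z)=x^*$ [16, Proposition 8.5]. The *basic normal cone* $N(z;\Omega)$ to a closed set consists of all limits of $\lambda_k(x_k-\pi_k)$, where $\lambda_k\ge0$, $x_k\to z$, and $\pi_k$ is a point of $\Omega$ nearest to $x_k$.

Let $V(t,\xi):=f(t,\xi,U)$, and let $V(t,\xi;p)$ be the set of maximizers of $\langle p,\cdot\rangle$ on $V(t,\xi)$. Define the *switching set*

$$\Sigma(t,\xi):=\{p\in\mathbb R^n\mid V(t,\xi;p)\text{ is not convex}\}.$$

It is empty if and only if $V(t,\xi)$ is convex. It always has measure zero, since $V(t,\xi;p)$ is a singleton wherever the support function of $V(t,\xi)$ is differentiable. The maximizers on the convex hull form the set $\operatorname{co}V(t,\xi;p)$. Hence

$$p\notin\Sigma(t,\xi)\ \Longrightarrow\ \text{every maximizer of }\langle p,\cdot\rangle\text{ on }\operatorname{co}V(t,\xi)\text{ lies in }V(t,\xi). \tag{2.1}$$

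Fix a feasible process $\{\bar x,\bar u\}$, and put $\bar z:=\bar x(t_1)$ and $\bar v(t):=f(t,\bar\xi(t),\bar u(t))$. Let $f_x(t)$ and $f_y(t)$ be the Jacobians along this process in the current and delayed states, extended by zero for $t\ge t_1$. Denote by $p^q$ the solution of the *adjoint system*

$$p(t)=p(t+h)+hf_x(t)^*p(t+h)+hf_y(t+\tau)^*p(t+\tau+h) \tag{2.2}$$

with $p(t_1)=q$ and $p(t)=0$ for $t>t_1$. The variational system

$$y(t+h)=y(t)+h\big[f_x(t)y(t)+f_y(t)y(t-\tau)+w(t)\big],\qquad y(t)=0\ \ (t\le t_0), \tag{2.3}$$

defines matrices $Z(t)$ through $y(t_1)=h\sum_{t\in T}Z(t)w(t)$. Summation by parts gives $p^q(t+h)=Z(t)^*q$.

Estimates that are uniform in $h$ require a quantitative form of the standing assumption.

**(A)** There are $\rho,L>0$ and a nondecreasing function $\omega$ with $\omega(0+)=0$ such that, for all $t\in T$, $u\in U$, and $\xi,\xi'$ in the open ball of radius $\rho$ around $\bar\xi(t)$,

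$$|f(t,\xi,u)|\le L,\qquad\|\nabla_\xi f(t,\xi,u)\|\le L,\qquad\|\nabla_\xi f(t,\xi,u)-\nabla_\xi f(t,\xi',u)\|\le\omega(|\xi-\xi'|).$$

We call $n,\ell,\rho,L,\omega$ the *data*. They do not include $h$, $\tau$, $U$, or $\varphi$. Put $M:=e^{2L\ell}$ and $B:=2LM$. Under (A), Gronwall's inequality gives $\|Z(t)\|\le M$.

A *relaxed control* $\mu$ takes values in the set $\mathcal P$ of probability measures on $U$, which is convex and weak\* compact. It acts through $f(t,\xi,\mu(t)):=\int f(t,\xi,u)\,\mu(t)(du)$, and these velocities fill $\operatorname{co}V(t,\xi)$. Ordinary controls are identified with Dirac measures. For $E\subset T$, define the *displacement*

$$d_E(\mu):=h\sum_{t\in E}Z(t)\big[f(t,\bar\xi(t),\mu(t))-\bar v(t)\big].$$

Under (A) we have $|d_E(\mu)|\le B|E|$. Let $D(E)$ be the set of displacements of ordinary controls. Its support function is

$$\sigma_E(q)=h\sum_{t\in E}g_t(q),\qquad g_t(q):=\max_{u\in U}\big\langle p^q(t+h),f(t,\bar\xi(t),u)-\bar v(t)\big\rangle\ge0.$$

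Thus $\sigma_E(q)$ is the total defect on $E$ in condition (1.5) for $p^q$.

**Lemma 2.1** *Assume* (A). *There are $\alpha_0>0$ and a function $\nu$ with $\nu(0+)=0$, depending only on the data, with the following property. Let a relaxed control $\mu$ agree with $\bar u$ outside $E$, where $|E|\le\alpha\le\alpha_0$. Let $x$ be its trajectory and $Z_\mu$ the matrices of the variational system along it. Then $|\xi(t)-\bar\xi(t)|<\rho$ and*

$$|x(t)-\bar x(t)|\le B\alpha,\qquad|\xi(t)-\bar\xi(t)|\le\nu(\alpha),\qquad\|Z_\mu(t)-Z(t)\|\le\nu(\alpha),$$

$$|x(t_1)-\bar z-d_E(\mu)|\le\alpha\nu(\alpha).$$

**Proof.** Take $\alpha_0:=\rho/(4B)$. The vector $w(t):=f(t,\bar\xi(t),\mu(t))-\bar v(t)$ vanishes outside $E$ and has norm at most $2L$. Induction and Gronwall's inequality give $|x-\bar x|\le B\alpha$ and $|\xi-\bar\xi|\le2B\alpha<\rho$.

On the segment $[\bar\xi(t),\xi(t)]$, the Jacobian of $f(t,\cdot,\mu(t))$ differs from $(f_x(t),f_y(t))$ by at most $\delta(t):=\omega(2B\alpha)+2L\mathbf 1_E(t)$. Moreover,

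$$h\sum_{t\in T}\delta(t)\le\delta:=\ell\,\omega(2B\alpha)+2L\alpha.$$

So $x-\bar x$ solves (2.3) with an extra forcing term of norm at most $2B\alpha\delta(t)$. This term changes the endpoint by at most $2MB\alpha\delta$.

Similarly, the response of the variational system along $\mu$ to a unit jump is bounded by $M$, and it solves (2.3) with an extra term of norm at most $2M\delta(t)$. Hence $\|Z_\mu-Z\|\le2M^2\delta$. Take $\nu(\alpha):=\max\{2B\alpha,2MB\delta,2M^2\delta\}$. □

We use the Shapley–Folkman lemma [17] in the following form: for finitely many nonempty compact sets $A_i\subset\mathbb R^d$, each point of $\operatorname{co}\sum A_i$ lies within $d\max_i\operatorname{diam}A_i$ of $\sum A_i$.

**Lemma 2.2** *Assume* (A). *Given $m\in\mathbb N$ and $\gamma>0$, there is $h_1>0$, depending only on $m$, $\gamma$, and the data, such that for $h\le h_1$ every $S\subset T$ has a partition $S_1,\dots,S_m$ with the following properties: $|S_j|\le2\ell/m$, and the Hausdorff distance between $D(S_j)$ and $m^{-1}\operatorname{co}D(S)$ is at most $\gamma$.*

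**Proof.** Choose a finite $\delta$-net $q_1,\dots,q_k$ of the unit sphere, and put $a(t):=(1,g_t(q_1),\dots,g_t(q_k))$. Let $A_t\subset(\mathbb R^{k+1})^m$ consist of the $m$ vectors having $ha(t)$ in one block and zeros in the others. The vector whose blocks all equal $(h/m)\sum_{t\in S}a(t)$ belongs to $\operatorname{co}\sum_{t\in S}A_t$. The Shapley–Folkman lemma therefore gives a partition with

$$|S_j|\le|S|/m+Ch,\qquad|\sigma_{S_j}(q_i)-\sigma_S(q_i)/m|\le Ch,$$

where $C$ depends only on $m$, $k$, and $B$.

Each $g_t$ is $B$-Lipschitz, so $|\sigma_{S_j}-\sigma_S/m|\le Ch+2B\ell\delta$ on the whole sphere. This bounds the Hausdorff distance between the convex hulls. By the same lemma, $\operatorname{co}D(S_j)$ lies within $2nBh$ of $D(S_j)$. Choose $\delta$ and then $h_1$ small. □

The Poincaré–Miranda theorem [10] says that a continuous map $F:[0,k]^n\to\mathbb R^n$ has a zero if, for every $i$, one has $F_i\le0$ on the face $s_i=0$ and $F_i\ge0$ on the face $s_i=k$. We need its version for continua; cf. [2].

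**Lemma 2.3** *Let $\Gamma_1,\dots,\Gamma_n$ be compact connected metric spaces with points $a_i,b_i\in\Gamma_i$, and let $F:\prod_i\Gamma_i\to\mathbb R^n$ be continuous. Suppose that $F_i\le0$ when the $i$th argument is $a_i$, and $F_i\ge0$ when it is $b_i$. Then $F$ has a zero.*

**Proof.** Given $\delta>0$, join each $a_i$ to $b_i$ by a finite chain with consecutive distances less than $\delta$. Repeating points, we may assume that all chains have $k+1$ terms. They turn $F$ into a function on $\{0,\dots,k\}^n$, which we interpolate multilinearly on the unit cells.

The interpolant has a zero by the Poincaré–Miranda theorem. By uniform continuity, the values at the vertices of a cell differ by $o(1)$ as $\delta\downarrow0$. Hence $\min|F|=0$. □

## 3 Superdifferential Form of the Global Maximum Principle

In this section the stepsize and the compact set $U$ are arbitrary. Let $\{\bar x,\bar u\}$ be optimal, let $x^*\in\widehat\partial^+\varphi(\bar z)$, and put $p:=p^{-x^*}$. Denote by $J(t,u)$ the cost of the control that equals $u$ at time $t$ and $\bar u$ elsewhere, and put $w(t,u):=f(t,\bar\xi(t),u)-\bar v(t)$. Define the *linearization error*

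$$r(t):=\min\left\{|p(t+h)|,\ \sup_{u:\,w(t,u)\ne0}\frac{\big[J(t,u)-\varphi(\bar z)+h\langle p(t+h),w(t,u)\rangle\big]_+}{h\,|w(t,u)|}\right\},$$

with $\sup\emptyset:=0$. Let $K(t)$ be the contingent cone to $V(t,\bar\xi(t))$ at $\bar v(t)$. It consists of the limits of $(v_k-\bar v(t))/s_k$ with $v_k\in V(t,\bar\xi(t))$ and $s_k\downarrow0$.

**Theorem 3.1** *Let $\{\bar x,\bar u\}$ be optimal for* (P). *For every $x^*\in\widehat\partial^+\varphi(\bar z)$ and every $t\in T$, the adjoint trajectory $p=p^{-x^*}$ has the following properties.*

(i) *The control $\bar u(t)$ maximizes $H(t,p(t+h),\bar\xi(t),\cdot)$ over all $u\in U$ with $w(t,u)\in\operatorname{cl}\operatorname{co}K(t)$.*

(ii) *The global condition* (1.5) *holds at $t$ whenever*

$$\operatorname{dist}\big(p(t+h);\Sigma(t,\bar\xi(t))\big)>r(t). \tag{3.1}$$

**Proof.** Fix $t$, and abbreviate $p:=p(t+h)$, $r:=r(t)$, and $W:=V(t,\bar\xi(t))-\bar v(t)$. After the control is changed at time $t$, the endpoint depends only on $w=w(t,u)$, and it equals $\bar z+hZ(t)w+o(|w|)$. Therefore

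$$0\le J(t,u)-\varphi(\bar z)\le-h\langle p,w\rangle+o(|w|).$$

So for each $\eta>0$ there is $s>0$ such that

$$\langle p,w\rangle\le\eta|w|\qquad\text{for }w\in W,\ |w|\le s. \tag{3.2}$$

It follows that $\langle p,\cdot\rangle\le0$ on $K(t)$, which proves (i).

Optimality and the definition of $r$ also give

$$\langle p,w\rangle\le r|w|\qquad\text{for all }w\in W. \tag{3.3}$$

Under (3.1), choose a number $r'$ strictly between $r$ and the distance in (3.1). Take $\eta\in(0,r')$ with the corresponding $s$, and set

$$\psi(w):=\max\{\eta|w|,\ r'|w|-(r'-r)s\}.$$

This function is convex and $r'$-Lipschitz. By (3.2) and (3.3), we have $\langle p,\cdot\rangle\le\psi$ on $W$.

Let $w_0$ maximize the concave function $\langle p,\cdot\rangle-\psi$ on $\operatorname{co}W$. There is a subgradient $\zeta$ of $\psi$ at $w_0$ such that $w_0$ maximizes $\langle p-\zeta,\cdot\rangle$ on $\operatorname{co}W$. Since $|\zeta|\le r'$, the vector $p-\zeta$ lies outside the switching set. By (2.1), $w_0\in W$.

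The maximum is therefore nonpositive, so $\langle p,\cdot\rangle\le\psi$ on all of $\operatorname{co}W$. Apply this to $\lambda w$, where $w\in W$ and $\lambda>0$ is so small that $\psi(\lambda w)=\eta\lambda|w|$. We obtain $\langle p,w\rangle\le\eta|w|$, and letting $\eta\downarrow0$ gives (1.5). □

Assertion (i) is the needle argument of [6, 13] stated for the contingent cone. That cone contains every direction from $\bar v(t)$ to its star-neighborhood. If the velocity set is convex, the left side of (3.1) is infinite and the right side is finite. Thus the theorem contains [13, Theorem 3.1] under the same hypotheses, and the new part is (ii).

The next result estimates the linearization error.

**Corollary 3.2** *In Theorem* 3.1, *assume also* (A) *and $2Bh<\rho$. Suppose that*

$$\varphi(x)\le\varphi(\bar z)+\langle x^*,x-\bar z\rangle+|x-\bar z|\,\omega_0(|x-\bar z|)\qquad\text{for }|x-\bar z|\le Bh,$$

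*where $\omega_0\ge0$ is nondecreasing. Then* (1.5) *holds at every $t$ with*

$$\operatorname{dist}\big(p(t+h);\Sigma(t,\bar\xi(t))\big)>M\omega_0(Bh)+2M^2\ell\,|x^*|\,\omega(2Bh).$$

**Proof.** A change $w$ of one velocity moves the states by at most $Mh|w|\le Bh$. At each later step, the remainder in (2.3) is at most $2Mh|w|\,\omega(2Bh)$. The endpoint thus differs from $\bar z+hZ(t)w$ by at most $2M^2\ell h|w|\,\omega(2Bh)$. Substituting into the inequality for $\varphi$ bounds $r(t)$ by the right side above. □

For semiconcave $\varphi$ and Lipschitz $\nabla_\xi f$, both moduli are linear and the bound is $O(h)$. As an illustration, let $f=g(t,\xi)+G(t,\xi)u$ with $U$ a unit sphere. When $G$ is injective, the star-neighborhood is a single point, so [13, Theorem 3.1] imposes no restriction. In contrast, $\Sigma\subset\ker G^*$, and Corollary 3.2 gives (1.5) unless $p(t+h)$ lies within $O(h)$ of this kernel.

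## 4 Hidden Convexity of Discrete Systems

The error $r(t)$ need not be small relative to $|p(t+h)|$ for a general cost, and it is undefined when the superdifferential is empty. We therefore turn to a property of the dynamics alone.

Let $\mathcal R$ be the set of endpoints $x(t_1)$ of ordinary processes (1.2)–(1.4). For a feasible process $\{\bar x,\bar u\}$, a set $S\subset T$, and $\varepsilon>0$, consider two conditions.

**(H1)** For every unit vector $q$, one has $\sigma_S(q)+\sigma_S(-q)\ge\varepsilon$.

**(H2)** If $|q|=1$ and $\sigma_S(q)\le\varepsilon$, then $V(t,\xi;p)$ is convex whenever $t\in S$, $|\xi-\bar\xi(t)|\le\varepsilon$, and $|p-p^q(t+h)|\le\varepsilon$.

Condition (H1) expresses uniform controllability of the linearization: $D(S)$ has width at least $\varepsilon$ in every direction. Condition (H2) concerns only the *approximate multipliers*, that is, the unit vectors $q$ with $\sigma_S(q)\le\varepsilon$. The set $S$ allows us to omit instants at which these come close to the switching set.

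**Theorem 4.1** *For every $\varepsilon>0$ there is $\kappa>0$, depending only on $\varepsilon$ and the data, with the following property. Let $U$ be connected, let $h\le\kappa/n$, and let* (A), (H1), (H2) *hold. If a relaxed control agrees with $\bar u$ outside a set $E\subset S$ with $|E|\le\kappa$, then its endpoint belongs to $\mathcal R$.*

The central step of the proof keeps the target fixed and deforms the ordinary control on one group of instants, until relaxed controls on a second group can barely reach the target. At that moment the relaxed control is an extremal, and (H2) makes its trajectory ordinary.

**Proof.** Both conditions persist when $\varepsilon$ decreases, so assume $\varepsilon\le1$. Put $C:=2\ell B$. Choose an integer $k\ge(C+1)/\varepsilon$, set $\varepsilon':=\varepsilon/(4k)$, and choose an integer $k'$ with

$$k'\varepsilon'\ge n(C+1)+1.$$

For an integer $m\ge2nk'+k+1$, put

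$$\beta:=1/m,\qquad\alpha:=2\ell(2nk'+k+2)\beta,\qquad\eta:=\varepsilon\beta/16.$$

The ratio $\alpha/\eta$ does not depend on $m$. We can therefore fix $m$ so large that

$$\alpha\le\alpha_0,\qquad\nu(\alpha)\le\varepsilon,\qquad(2B+1)\alpha\nu(\alpha)\le\eta. \tag{4.1}$$

Finally, set

$$\gamma:=\frac{\eta}{k+k'+1},\qquad\kappa:=\min\{h_1,\ 2\ell\beta,\ \gamma/B\},$$

where $h_1$ is given by Lemma 2.2.

Partition $S$ as in that lemma. Every displacement on one part has norm at most $C\beta$. Let $z$ be the endpoint of the given relaxed control. By Lemma 2.1,

$$|z-\bar z|\le B\kappa\le\eta. \tag{4.2}$$

Each control constructed below differs from $\bar u$ on a set $E'$ with $|E'|\le\alpha$, so Lemma 2.1 applies to it.

*Case 1: $\sigma_S(q)\ge\varepsilon'$ for all unit vectors $q$.*

Here $\varepsilon'\mathbb B\subset\operatorname{co}D(S)$. Label $2nk'$ of the parts as $S_{ij}$, where $1\le i\le n$ and $j=\pm1,\dots,\pm k'$. On each $S_{ij}$, choose an ordinary control $\hat u$ whose displacement is within $\gamma$ of $(\operatorname{sign}j)\beta\varepsilon'e_i$.

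Let $\Gamma_{ij}$ be the set of ordinary controls on $\bigcup_{j'}S_{ij'}$ that

- equal $\hat u$ on $S_{ij'}$ for $j'$ strictly between $0$ and $j$;
- are arbitrary on $S_{ij}$;
- equal $\bar u$ on the remaining parts.

Each $\Gamma_{ij}$ is a copy of $U^{S_{ij}}$, so it is compact and connected. Sets with consecutive indices intersect, and $\Gamma_{i,1}$ and $\Gamma_{i,-1}$ both contain $\bar u$. Hence $\Gamma_i:=\bigcup_j\Gamma_{ij}$ is compact and connected. The displacement of each of its elements lies within $k'\gamma+C\beta\le(C+1)\beta$ of the axis $\mathbb Re_i$.

Let $a_i\in\Gamma_i$ equal $\hat u$ on all parts with negative index and $\bar u$ on the others. Define $b_i$ in the same way with positive indices. Their displacements are within $\beta$ of $-k'\beta\varepsilon'e_i$ and $k'\beta\varepsilon'e_i$, respectively.

An element of $\prod_i\Gamma_i$, extended by $\bar u$, is an ordinary control. Let $F$ be its endpoint minus $z$. When the $i$th argument is $b_i$, Lemma 2.1 together with (4.1) and (4.2) gives

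$$F_i\ge k'\beta\varepsilon'-\beta-(n-1)(C+1)\beta-2\eta\ge0.$$

Likewise, $F_i\le0$ when the $i$th argument is $a_i$. Lemma 2.3 gives a zero of $F$, so $z\in\mathcal R$.

*Case 2: $\sigma_S(q_0)<\varepsilon'$ for some unit vector $q_0$.*

By (H1), $\sigma_S(-q_0)\ge3\varepsilon/4$. Consider the disjoint subsets of $S$ given by

$$T_1:=S_1\setminus E,\qquad T_2:=S_2\cup\dots\cup S_{k+1}\cup E.$$

Lemma 2.2 and the bound $B|E|\le\gamma$ yield

$$\sigma_{T_1}(-q_0)\ge\tfrac34\varepsilon\beta-\eta,\qquad|\sigma_{T_2}(q)-k\beta\sigma_S(q)|\le\eta\quad\text{for }|q|=1. \tag{4.3}$$

Let $\Phi(u,\mu)$ be the endpoint produced by $u\in U^{T_1}$, by $\mu\in\mathcal P^{T_2}$, and by $\bar u$ elsewhere. The map $\Phi$ is continuous on a compact space. Consequently,

$$Y:=\{u\in U^{T_1}\mid\Phi(u,\mu)=z\text{ for some }\mu\in\mathcal P^{T_2}\}$$

is closed. It contains $\bar u|_{T_1}$, because $E\subset T_2$.

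*Step 1: $Y$ is not open.* Choose $u$ with $\langle q_0,d_{T_1}(u)\rangle=-\sigma_{T_1}(-q_0)$. For every $\mu$, Lemma 2.1 and (4.1)–(4.3) give

$$\langle q_0,\Phi(u,\mu)-z\rangle\le-\sigma_{T_1}(-q_0)+\sigma_{T_2}(q_0)+2\eta\le-\tfrac34\varepsilon\beta+\tfrac14\varepsilon\beta+4\eta<0.$$

Thus $Y$ is a nonempty closed proper subset of the connected space $U^{T_1}$, and it cannot be open.

Fix $u\in Y$ that is not interior to $Y$, and fix $\mu$ with $\Phi(u,\mu)=z$. Let $x$, $v$, and $\widetilde Z$ be the trajectory, the velocities, and the variational matrices of this process.

*Step 2: this process is an extremal on $T_2$.* The convex set

$$Q:=h\sum_{t\in T_2}\widetilde Z(t)\big[\operatorname{co}V(t,\xi(t))-v(t)\big]$$

contains the origin. Suppose that the origin is an interior point. Then there are $\mu^0,\dots,\mu^n\in\mathcal P^{T_2}$ such that the corresponding points of $Q$ are the vertices of a simplex containing a ball $\delta\mathbb B$, $\delta>0$. For $d\in\delta\mathbb B$ with barycentric coordinates $\lambda_i(d)$, put

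$$\mu_{s,d}:=(1-s)\mu+s\sum_i\lambda_i(d)\mu^i.$$

The endpoint is a $C^1$ function of the weights $s\lambda_i(d)$. Therefore $\Phi(u,\mu_{s,d})=z+sd+o(s)$ as $s\downarrow0$, uniformly in $d$.

Fix $s\in(0,1)$ for which the remainder has norm at most $s\delta/2$. For all $u'$ near $u$, the continuous map

$$d\mapsto d-s^{-1}\big[\Phi(u',\mu_{s,d})-z\big]$$

then sends $\delta\mathbb B$ into itself. By Brouwer's theorem it has a fixed point, so $u'\in Y$. This contradicts the choice of $u$.

Hence there is a unit vector $q$ with $\langle q,\cdot\rangle\le0$ on $Q$. Since every summand of $Q$ contains zero,

$$v(t)\text{ maximizes }\langle\widetilde Z(t)^*q,\cdot\rangle\text{ on }\operatorname{co}V(t,\xi(t))\qquad\text{for all }t\in T_2. \tag{4.4}$$

*Step 3: $q$ is an approximate multiplier.* By Lemma 2.1, every $\pi\in\mathcal P$ satisfies

$$\big|\langle\widetilde Z(t)^*q,f(t,\xi(t),\pi)\rangle-\langle Z(t)^*q,f(t,\bar\xi(t),\pi)\rangle\big|\le(1+M)L\nu(\alpha)\le B\nu(\alpha).$$

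Combining this with (4.4) and summing over $T_2$, we get

$$\sigma_{T_2}(q)\le\langle q,d_{T_2}(\mu)\rangle+2B\alpha\nu(\alpha).$$

Since $\Phi(u,\mu)=z$, Lemma 2.1 also gives

$$|d_{T_2}(\mu)|\le|z-\bar z|+|d_{T_1}(u)|+\alpha\nu(\alpha).$$

By (4.1) and (4.2), it follows that $\sigma_{T_2}(q)\le C\beta+2\eta$. Now (4.3) yields

$$k\beta\sigma_S(q)\le C\beta+3\eta\le(C+1)\beta,$$

and so $\sigma_S(q)\le\varepsilon$.

We also have $|\xi(t)-\bar\xi(t)|\le\varepsilon$ and $|\widetilde Z(t)^*q-p^q(t+h)|\le\varepsilon$. Condition (H2) therefore gives $\widetilde Z(t)^*q\notin\Sigma(t,\xi(t))$ for $t\in T_2$. By (4.4) and (2.1), $v(t)\in V(t,\xi(t))$ on $T_2$. At all other instants the control is already ordinary. Thus $x$ is a trajectory of (1.2)–(1.4), and $z\in\mathcal R$. □

**Remark 4.2** Conditions (H1) and (H2) can be checked in the limit. Let $h\downarrow0$ with $f$ fixed and $S=T$. Suppose that $\bar\xi(\cdot)$ and $Z(\cdot)$, extended as step functions, converge uniformly to continuous limits, and that $\sigma_T\to\sigma$ uniformly on the unit sphere. Assume that every unit vector $q$ with $\sigma(q)=0$ satisfies $\sigma(-q)>0$, and that its limiting curve $t\mapsto(t,\bar\xi(t),Z(t)^*q)$ avoids the closure of $\{(t,\xi,p)\mid p\in\Sigma(t,\xi)\}$. By compactness, (H1) and (H2) then hold with a single $\varepsilon$ for all small $h$.

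## 5 The Global Maximum Principle via Supergradients and Basic Normals

We now derive necessary conditions in which the restriction on the stepsize is independent of the cost.

**Theorem 5.1** *Let $\{\bar x,\bar u\}$ be optimal for* (P), *with $\varphi(\bar z)$ finite. Assume that $U$ is connected, that* (A), (H1), (H2) *hold, and that $h\le\kappa/n$ with $\kappa$ from Theorem* 4.1.

(i) *For every $x^*\in\widehat\partial^+\varphi(\bar z)$, condition* (1.5) *holds for all $t\in S$ with $p=p^{-x^*}$.*

(ii) *Let $\varphi=\varphi_1+\varphi_2$, where $\varphi_1,\varphi_2:\mathbb R^n\to(-\infty,\infty]$ and $\varphi_2$ is lower semicontinuous near $\bar z$. For every $x_1^*\in\widehat\partial^+\varphi_1(\bar z)$ there is a nonzero vector*

$$(x_2^*,-\lambda)\in N\big((\bar z,\varphi_2(\bar z));\operatorname{epi}\varphi_2\big),\qquad\lambda\ge0,$$

*such that* (1.5) *holds for all $t\in S$ with $p=p^q$, where $q=-\lambda x_1^*-x_2^*$.*

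**Proof.** (i) Fix $t\in S$ and $u\in U$, and replace $\bar u(t)$ by the measure $(1-s)\delta_{\bar u(t)}+s\delta_u$. The endpoint is $z_s=\bar z+shZ(t)w(t,u)+o(s)$, and it belongs to $\mathcal R$ by Theorem 4.1. Hence

$$0\le\varphi(z_s)-\varphi(\bar z)\le-sh\langle p(t+h),w(t,u)\rangle+o(s).$$

Divide by $s$ and let $s\downarrow0$.

(ii) Setting $\varphi_2=\infty$ outside a small closed ball around $\bar z$, we may assume that its epigraph is closed. Take a $C^1$ function $\psi\ge\varphi_1$ near $\bar z$ with $\psi(\bar z)=\varphi_1(\bar z)$ and $\nabla\psi(\bar z)=x_1^*$.

Fix finitely many pairs $(\theta_i,u_i)\in S\times U$, $i=1,\dots,k$. For $a\in\mathbb R^k$ near zero, let $F(a)$ be the endpoint of the system with velocity

$$f(t,\xi,\bar u(t))+\sum_{i:\,\theta_i=t}a_i\big[f(t,\xi,u_i)-f(t,\xi,\bar u(t))\big].$$

The map $F$ is $C^1$, and its partial derivatives at zero are $d_i:=hZ(\theta_i)w(\theta_i,u_i)$. For small $\delta>0$, put

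$$W:=\{a\in[0,\delta]^k\mid\text{the family }(d_i)_{a_i>0}\text{ is linearly independent}\}.$$

This is a compact set containing zero. Each $a\in W$ defines a relaxed control that differs from $\bar u$ at no more than $n$ instants of $S$. Theorem 4.1 thus gives $F(W)\subset\mathcal R$. By optimality, for $\gamma<\varphi(\bar z)$ and $a\in W$ we have

$$G_\gamma(a):=\big(F(a),\ \gamma-\psi(F(a))\big)\notin\operatorname{epi}\varphi_2.$$

Let $a^\gamma$ minimize $\operatorname{dist}(G_\gamma(a);\operatorname{epi}\varphi_2)+|a|^2$ on $W$. The minimum is at most $\varphi(\bar z)-\gamma$, so $a^\gamma\to0$ as $\gamma\uparrow\varphi(\bar z)$. Let $\pi_\gamma$ be a point of the epigraph nearest to $G_\gamma(a^\gamma)$. Along a subsequence, the support $I$ of $a^\gamma$ is constant and

$$\frac{G_\gamma(a^\gamma)-\pi_\gamma}{|G_\gamma(a^\gamma)-\pi_\gamma|}\to(x_2^*,-\lambda).$$

The limit is a unit basic normal to the epigraph at $(\bar z,\varphi_2(\bar z))$, so $\lambda\ge0$. Put $x^*:=\lambda x_1^*+x_2^*$.

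The point $a^\gamma$ also minimizes the smooth function $|G_\gamma(a)-\pi_\gamma|+|a|^2$ on $W$. We pass to the limit in the first-order conditions and distinguish three kinds of indices.

- If $i\in I$, then $a_i$ can move in both directions within $W$. Hence $\langle x^*,d_i\rangle=0$.
- If $d_i\in\operatorname{span}\{d_j\mid j\in I\}$, then $\langle x^*,d_i\rangle=0$ by linearity.
- Otherwise $a_i$ can increase from zero within $W$. Hence $\langle x^*,d_i\rangle\ge0$.

Thus $\langle p^{-x^*}(\theta_i+h),w(\theta_i,u_i)\rangle\le0$ for all $i$. For each pair in $S\times U$, the unit normals satisfying the corresponding inequality form a compact set. We have shown that these sets have the finite intersection property, so they have a common point. □

With $\varphi_1=0$, assertion (ii) gives the conclusion of [13, Theorem 4.1] on $S$. If $\varphi_2$ is the indicator function of a closed set $\Omega$, it gives the superdifferential form under the exact constraint $x(t_1)\in\Omega$, with $x_2^*\in N(\bar z;\Omega)$.

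In the following class, which includes spheres of velocities, (H1) and (H2) hold automatically.

**Corollary 5.2** *Let $\{\bar x,\bar u\}$ be optimal with finite cost, let $U$ be connected, and assume* (A). *Suppose that each set $V(t,\bar\xi(t))$ has width at least $b>0$ in every direction, and that*

$$\operatorname{bd}\operatorname{co}V(t,\xi)\subset V(t,\xi)\qquad\text{for }t\in T,\ |\xi-\bar\xi(t)|<\rho. \tag{5.1}$$

*Suppose also that $8L\tau\le1$, or that $f$ does not depend on the delayed state. Then there is $h_0>0$, depending only on $b$ and the data, such that for $h\le h_0$ both assertions of Theorem* 5.1 *hold with $S=T$.*

**Proof.** Without delay we may take $\tau=h\le1/(8L)$. So assume $8L\tau\le1$, which implies $4Lh\le1/2$.

We show by backward induction that every adjoint trajectory satisfies $|p(t)|\ge(1-4Lh)|p(t+h)|$. This is trivial for $t\ge t_1$. If it holds at all instants after $t$, then

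$$|p(t+\tau+h)|\le(1-4Lh)^{-\tau/h}|p(t+h)|\le e^{8L\tau}|p(t+h)|\le3|p(t+h)|,$$

and (2.2) gives the claim at $t$.

Hence $|p^q(t+h)|\ge e^{-8L\ell}$ for $|q|=1$ and $t\in T$. So (H1) holds for $\varepsilon\le\ell be^{-8L\ell}$.

For $p\ne0$, the maximizers of $\langle p,\cdot\rangle$ on $\operatorname{co}V(t,\xi)$ lie on its boundary. By (5.1), they form the set $V(t,\xi;p)$, which is therefore convex. So (H2) holds for $\varepsilon<\min\{\rho,e^{-8L\ell}\}$. □

Condition (5.1) cannot be weakened, even for linear costs. Below we use the smooth convex function $\chi(y):=\sqrt{1+|y|^2}-1$, which vanishes only at zero.

**Proposition 5.3** *Let $V\subset\mathbb R^n$ be compact with $\operatorname{bd}\operatorname{co}V\not\subset V$. There are a smooth Lipschitz map $g$ and a linear cost $\varphi$ with the following property. For $f=g(x)+u$, $U=V$, $x_0=0$, and any grid with at least two steps, no feasible process satisfies* (1.5) *for all $t\in T$ with $p(t_1)=-\nabla\varphi$.*

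**Proof.** Take $v_0\in(\operatorname{bd}\operatorname{co}V)\setminus V$ and a unit outer normal $p_0$ to $\operatorname{co}V$ at $v_0$. Let $\Pi$ be the orthogonal projection onto $p_0^\perp$, and put

$$g(x):=-v_0-\chi(\Pi x)p_0,\qquad\varphi(x):=-\langle p_0,x\rangle.$$

Then $\Pi x(t)=h\sum_{s<t}\Pi(u(s)-v_0)$ is affine in the control, and

$$J=h\sum_{t\in T}\big[\langle p_0,v_0-u(t)\rangle+\chi(\Pi x(t))\big].$$

This functional is convex and nonnegative on $(\operatorname{co}V)^T$, and it vanishes at $u\equiv v_0$. If $J=0$, then $\langle p_0,u(t_0)-v_0\rangle=0$ and $\Pi x(t_0+h)=0$, so $u(t_0)=v_0$.

The gradient of $J$ in $u(t)$ is $-hp(t+h)$. A process satisfying (1.5) at all instants would therefore minimize $J$ on $(\operatorname{co}V)^T$. This is impossible, because $v_0\notin V$. □

These results give a characterization. Let $V$ be compact and connected, and consider the systems $f=g(x)+u$, $u\in V$. *The inclusion $\operatorname{bd}\operatorname{co}V\subset V$ holds if and only if, for every Lipschitz $C^1$ drift $g$, there is a stepsize threshold below which the global superdifferential maximum principle holds for all costs.* Necessity is Proposition 5.3. For sufficiency, convex sets are covered by Theorem 3.1. A nonconvex set satisfying the inclusion has a convex hull with interior points, and all trajectories are uniformly bounded, so Corollary 5.2 applies.

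Theorems 3.1 and 5.1 complement each other. The first allows any stepsize and any compact $U$, and it involves only the given adjoint vector, but its error $r(t)$ depends on the cost. The second is uniform in the cost, but it needs a small stepsize and further hypotheses. We finish with examples showing the role of these hypotheses. In all of them $t_0=0$, $x_0=0$, and (A) holds with data independent of $h$.

**Example 5.4 (connectedness).** Let $n=1$, $f=u$, $U=\{0,1\}$, and $\varphi(x)=(x-h/2)^2$. The control $\bar u\equiv0$ is optimal and $p\equiv h$, so (1.5) fails at every instant. Here $\Sigma=\{0\}$, and (H1), (H2) hold for $S=T$ and $\varepsilon<\min\{1,\ell\}$. Thus connectedness cannot be omitted from Theorem 5.1. Moreover, $r(t)=h=\operatorname{dist}(p;\Sigma)$, so the inequality in (3.1) must be strict.

**Example 5.5 (controllability).** Let $U$ be the unit circle in $\mathbb R^2$ and $\varphi(x)=|x|^2$. Put $f=u$ at $t=0$ and $f=0$ afterwards. Every control is optimal, and (H2) holds for $\varepsilon<1$. However, $p\equiv-2h\bar u(0)$, so (1.5) fails at $t=0$. Thus (H1) cannot be omitted.

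**Example 5.6 (long delays).** Let $U$ be the unit circle, $\tau=1$, $t_1=2$, $h=1/N$ with $N\ge2$, and $\varphi(x)=-x_1$. Put $a(s):=\max\{s-h,0\}e_1$ and

$$f(t,x,y,u):=\begin{cases}u,&t<1,\\[2pt] u-\dfrac{N}{N-1}\,y-\chi\big(y-a(t-1)\big)e_1,&t\ge1.\end{cases}$$

All velocity sets are unit circles, so (5.1) holds. Direct summation gives

$$J=-h\sum_{k=0}^{N-1}\frac{k}{N-1}\,u_1(kh)-h\sum_{k=N}^{2N-1}u_1(kh)+h\sum_{k=0}^{N-1}\chi\big(x(kh)-a(kh)\big).$$

This is a convex function of controls with values in the unit disc. Its only minimizer is $u(0)=0$, $u(t)=e_1$ for $t>0$. As in Proposition 5.3, no ordinary process satisfies (1.5) at all instants with $p(t_1)=e_1$. Hence Corollary 5.2 needs a restriction on the delay.
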